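# The Size of Linear and Equilibrium-Constrained Formulations of Misclassification Minimization in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

For $N$ labeled points in $R^n$, Mangasarian expressed the least number of points misclassified by a plane as a linear program with equilibrium constraints (LPEC) having $4N$ inequalities and $2N$ complementarity conditions. The same constraints remain valid when the objective counts errors on any subsample. For each fixed $n\ge2$ we determine, up to a factor $N^{o(1)}$, the worst-case size of formulations with this property for rational data with $O(\log N)$-bit coordinates. (i) On some such data, $s$ inequalities and $p$ complementarity conditions suffice only if $2^ps\ge N^{n-o(1)}$. If an additive error $\Delta\ge1$ is tolerated, the bound is $(N/\Delta)^{n-o(1)}$ as $N/\Delta\to\infty$. No complexity assumption is used. (ii) On all such data and for every $p$, there is an exact formulation with $s=O((N+N^n/2^p)\log^4N)$. Thus $\lceil(n-1)\log_2N\rceil$ complementarity conditions allow nearly linear size, and the constant $n-1$ is optimal. (iii) For linear programs, $O(N+(N/\Delta)^n)$ inequalities achieve error $\Delta$ on arbitrary real data.

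## 1 Introduction

Let $\mathcal A$ and $\mathcal B$ be finite sets in $R^n$ with $N$ points in all. We seek a plane that leaves as few points as possible on the wrong side. Mangasarian [19] observed that the usual linear program for this task [5] only minimizes a substitute for the number of errors. He obtained the true count by attaching two complementarity conditions to each point. Standard mixed integer models likewise spend one binary variable per point [8]. Two questions follow. How many complementarity conditions are really needed? And how close to the true count can a linear program of a given size come without them?

A single instance is trivially represented by a program that has the answer built in, so these questions need a model. We take it from the LPEC of [19]. The constraints may depend on the data in any way, but they must give the right value when the objective counts the errors on any subsample.

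The problem is NP-hard when $n$ varies [18]. For fixed $n$, the points have $O(N^n)$ linear dichotomies [12], and listing them gives an exact linear program of that size. Munteanu, Omlor and Phillips [21] recently showed that the exponent $n$ is necessary for algorithms restricted to sidedness queries, and for all algorithms under the affine degeneracy conjecture. These results do not bound the size of a formulation, which may use auxiliary variables and unlimited preprocessing. The underlying feasible subsystem polytope is studied in [1]. Unconditional size bounds are known for linear [13] and mixed integer [9] formulations of cuts, tours and other combinatorial objects. For misclassification minimization in fixed dimension, we know of no earlier superlinear lower bound on formulation size, and of no nearly linear formulation with logarithmically many complementarity conditions.

In Section 2 we define formulations with $s$ inequalities, $p$ complementarity conditions and additive tolerance $\Delta$. In Section 3 we construct, for fixed $n\ge 2$, data that force $2^ps\ge(N/\Delta)^{n-o(1)}$ (Theorem 3.4). In particular, on some data no exact linear program is substantially smaller than the list of all dichotomies, even in the plane. In Section 4 we give matching constructions: exact formulations for every $p$ when the coordinates have $O(\log N)$ bits (Theorem 4.2), and linear programs for every $\Delta$ (Proposition 4.3). Corollary 4.4 states the resulting exchange rate. Up to a factor $N^{o(1)}$, each complementarity condition halves the worst-case number of inequalities, from $N^n$ down to $N$. Section 5 contains closing remarks.

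Several ingredients have precedents. The passage to nonnegative factorizations is due to Yannakakis [23], and the squared slack function is that of [13]. Our entropy argument adapts to large alphabets the method of Braverman and Moitra [7] and Braun and Pokutta [6], which builds on [3]. Close pairs of oppositely labeled points on parallel lines appear in [21], and points on many parallel lines appear in [14]. The Chinese remainder theorem was used for dimension reduction in [11]. On the constructive side we use the linear simulation of circuits (see [23]), sorting networks as in [15], and logarithmic encodings of disjunctions as in [22]. The step that yields the exact exponent is Lemma 3.3. It lets a plane carry almost $n\log N$ bits, in blocks any two of which can be tested jointly by the data.

Our notation follows [19]. The scalar product of $x$ and $y$ is $xy$, the symbol $x\perp y$ means $xy=0$, and $x_+$ is the componentwise positive part. A vector of ones is $e$, the $i$th unit vector is $e^i$, and $D_i$ is row $i$ of a matrix $D$. Logarithms have base 2, and $Z_q=\{0,\dots,q-1\}$. Shannon entropy and mutual information are $H$ and $I$. Throughout, $n\ge2$ is fixed, and the constants in $O(\cdot)$ may depend on it.

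## 2 Formulations with Linear and Equilibrium Constraints

Let $D\in R^{N\times(n+1)}$ have a row $(x,-1)$ for each $x\in\mathcal A$ and a row $(-x,1)$ for each $x\in\mathcal B$. The vector $z=(w,\gamma)$ represents the plane $wx=\gamma$, with $w=0$ allowed as in [19]. Its *error vector* $\rho(z)\in\{0,1\}^N$ has $\rho_i(z)=1$ exactly when $D_iz\le0$. For $c\ge0$ put

$$\mu(c):=\min_z\ c\rho(z).\tag{1}$$

Misclassification minimization is the case $c=e$, and a vector $c\in\{0,1\}^N$ selects a subsample. Call $z$ *regular* if $Dz$ has no zero component. A small perturbation of $z$ creates no new errors, so (1) is attained at a regular $z$.

**Definition 2.1** *Formulations* An $(s,p)$-*system* is a set $F$ of vectors $(r,y)$, with $r\in R^N$ and $y$ of any finite dimension, described by arbitrarily many linear equations, by $s$ affine inequalities $g_j(r,y)\ge0$, and by $p$ complementarity conditions of the form $g_j(r,y)\,g_{j'}(r,y)=0$. It is a *formulation with tolerance* $\Delta\ge0$ if

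- **(F1)** for every regular $z$ there is a $y$ with $(\rho(z),y)\in F$;
- **(F2)** $cr\ge\mu(c)-\Delta$ for all $(r,y)\in F$ and all $c\in\{0,1\}^N$.

It is *exact* if $\Delta=0$.

The minimum of $cr$ over a formulation lies between $\mu(c)-\Delta$ and $\mu(c)$ for every subsample $c$. The case $p=0$ is a linear relaxation of the kind studied in [10]. A binary variable $\xi$ costs one condition, $0\le\xi\perp1-\xi\ge0$, so mixed binary programs are included.

In this notation, the constraints of Mangasarian's LPEC [19, Proposition 2.2] are

$$0\le r\perp u+Dz-e\ge0,\qquad 0\le u\perp e-r\ge0.\tag{2}$$

They form an exact $(4N,2N)$-formulation. For (F1), scale $z$ so that the positive components of $Dz$ are at least 1, and take $u=(e-Dz)_+$. For (F2), note that $r_i<1$ forces $u_i=0$ and $D_iz\ge1$, so that $r\ge\rho(z)$.

We record two general restrictions on formulations.

**Lemma 2.2** *Linear Lower Bound* If the $N$ points are distinct, every formulation, of any tolerance, has $s\ge N$.

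**Proof** Consider a direction that preserves the equations and leaves every $g_j$ constant. The set $F$ is invariant under translation along it, in both senses. By (F2) each $r_i$ is bounded below on $F$, so the $r$-part of the direction is zero. Hence $r$ is an affine function of $(g_1,\dots,g_s)$ on $F$, and its values span an affine space of dimension at most $s$.

Now sweep a plane in a generic direction across the data. This gives $N+1$ error vectors of regular planes whose consecutive differences are, up to sign, the $N$ unit vectors. By (F1) the dimension is $N$. □

**Lemma 2.3** *Nonnegative Factorization* Let $F$ be an $(s,p)$-system. Let $\Phi_X$ be affine functions that are nonnegative on $F$, and let $v^a$ be points of $F$, where $X$ and $a$ range over finite sets. Then there are nonnegative functions $f_j,h_j$ with

$$\Phi_X(v^a)=\sum_{j=1}^{R}f_j(X)h_j(a),\qquad R\le2^p(s+1).$$

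**Proof** Choosing a vanishing factor in each complementarity condition expresses $F$ as a union of at most $2^p$ nonempty polyhedra $F_\tau$. Each is given by equations and the same $s$ inequalities. Put $g_0=1$. By the affine Farkas lemma,

$$\Phi_X=\sum_{j=0}^sf_{\tau j}(X)g_j\quad\text{on }F_\tau,\qquad f_{\tau j}(X)\ge0.$$

Assign each $a$ to one $\tau$ with $v^a\in F_\tau$. Let $h_{\tau j}(a)=g_j(v^a)$ for that $\tau$, and $h_{\tau j}(a)=0$ for the others. □

## 3 Lower Bound on the Size of a Formulation

For sets $X=(X_1,\dots,X_K)$ with $X_\alpha\subseteq Z_q$, and for $a\in Z_q^K$, define

$$\sigma(X,a):=|\{\alpha\mid a_\alpha\in X_\alpha\}|.$$

We first show that a nonnegative factorization which distinguishes $\sigma=0$ from $\sigma=1$ needs almost $q^K$ terms. We then realize $(\sigma-1)^2$ as a count of misclassified points. Let $q\ge2$ and $\eta:=1/(5\log q)$.

**Lemma 3.1** *One Coordinate* Let $\phi_j(Y)\ge0$ and $\psi_j(a)\ge0$ be finitely many functions of $Y\subseteq Z_q$ and $a\in Z_q$. Suppose that $\sum_j\phi_j(Y)\psi_j(a)$ equals 1 when $a\notin Y$ and is at most $\eta$ when $a\in Y$. Draw $(Y,a)$ uniformly from the pairs with $a\notin Y$, and then let $J=j$ with probability $\phi_j(Y)\psi_j(a)$. Then

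$$I(a;J\mid Y)+\log\big(6I(Y;J\mid a)+7\big)\ge\log q-3.\tag{3}$$

**Proof** Discard the terms with $\psi_j=0$ and rescale the rest so that each $\psi_j$ is a probability distribution on $Z_q$. Write $\psi_j(S)$ for the mass of a set $S$. There are $q2^{q-1}$ pairs with $a\notin Y$ and equally many with $a\in Y$. The joint probability of $J=j$ and a given $Y$ is $\phi_j(Y)(1-\psi_j(Y))/(q2^{q-1})$. Therefore

$$E\,\psi_J(Y)\le\frac1{q2^{q-1}}\sum_Y\sum_{v\in Y}\sum_j\phi_j(Y)\psi_j(v)\le\eta.\tag{4}$$

For each $j$ of positive probability, let

$$S_j:=\{v\in Z_q\mid\Pr[v\in Y\mid J=j]\le1/4\}.$$

Then $E[\psi_j(Y)\mid J=j]\ge\psi_j(Z_q\setminus S_j)/4$, so (4) gives $E\,\psi_J(Z_q\setminus S_J)\le4\eta$.

Given $J$ and $Y$, the law of $a$ is $\psi_J$ conditioned on the complement of $Y$. This conditioning changes the probability of any set by at most $\psi_J(Y)$. Hence $\Pr[a\notin S_J]\le5\eta=1/\log q$. Revealing first whether $a\in S_J$, and using Jensen's inequality, we get

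$$H(a\mid J)\le1+E\log(1+|S_J|)+\Pr[a\notin S_J]\log q\le2+\log(1+E|S_J|).\tag{5}$$

A bit that equals 1 with probability at most $1/4$ has entropy below $5/6$. Subadditivity over the $q$ membership bits of $Y$ thus gives $H(Y\mid J)\le q-E|S_J|/6$. Since $H(Y\mid a)=q-1$, it follows that

$$E|S_J|\le6I(Y;J\mid a)+6.\tag{6}$$

Finally, $H(a\mid Y)=H(Y,a)-H(Y)\ge\log q-1$, so $I(a;J\mid Y)\ge\log q-1-H(a\mid J)$. Substituting (5) and (6) gives (3). □

**Lemma 3.2** *Many Coordinates* Let $M(X,a)=\sum_{j=1}^Rf_j(X)h_j(a)$ with $f_j,h_j\ge0$. If $M=1$ wherever $\sigma=0$ and $M\le\eta$ wherever $\sigma=1$, then

$$R\ge\Big(\frac q{104\log q}\Big)^K.$$

**Proof** Draw $(X,a)$ uniformly subject to $\sigma=0$, so that the $K$ pairs $(X_\alpha,a_\alpha)$ are independent. Let $J=j$ with probability $f_j(X)h_j(a)$. Put $W_\alpha:=(X_{<\alpha},a_{>\alpha})$.

Given $W_\alpha$, the three objects $a_{<\alpha}$, $(X_\alpha,a_\alpha)$ and $X_{>\alpha}$ are independent. Fix a value of $W_\alpha$ and set

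$$\phi_j(Y):=E[f_j(X_{<\alpha},Y,X_{>\alpha})\mid W_\alpha],\qquad\psi_j(v):=E[h_j(a_{<\alpha},v,a_{>\alpha})\mid W_\alpha].$$

The sum $\sum_j\phi_j(Y)\psi_j(v)$ is an average of entries of $M$. All of them have $\sigma=0$ if $v\notin Y$, and all have $\sigma=1$ if $v\in Y$. For $v\notin Y$, the product $\phi_j(Y)\psi_j(v)$ is the probability of $J=j$ given $W_\alpha$, $X_\alpha=Y$ and $a_\alpha=v$. Hence (3) holds for $(X_\alpha,a_\alpha,J)$ conditionally on each value of $W_\alpha$.

Conditioning on a further variable cannot decrease a conditional mutual information if that variable is conditionally independent of the first argument. With the chain rule, this gives

$$\sum_\alpha I(a_\alpha;J\mid X_\alpha,W_\alpha)\le\sum_\alpha I(a_\alpha;J\mid X,a_{>\alpha})=I(a;J\mid X)\le\log R,$$

$$\sum_\alpha I(X_\alpha;J\mid a_\alpha,W_\alpha)\le\sum_\alpha I(X_\alpha;J\mid a,X_{<\alpha})=I(X;J\mid a)\le\log R.$$

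Let $\kappa:=(\log R)/K$. Averaging (3) over $\alpha$ and $W_\alpha$, and using the concavity of the logarithm, we obtain

$$\kappa+\log(6\kappa+7)\ge\log q-3.$$

If $\kappa\ge\log q$, there is nothing to prove. Otherwise $6\kappa+7\le13\log q$, and so $\kappa\ge\log q-\log(104\log q)$. □

We turn to the geometry. Each of the $n$ parameters of a plane will store $L$ symbols as its residues modulo $L$ primes. Any two symbols can be read from a single linear form in the parameters whose range is only $O(q)$ times that of one parameter. The number of data points is therefore governed by $L+1$ symbols, although the plane stores $nL$.

**Lemma 3.3** *Residue Encoding* Let $L,G\ge1$ be integers, let $K=nL$, and suppose that $[q,2q]$ contains at least $K$ primes. Let

$$N\ge N_0:=4(n+1)GK^2(2q)^{L+1}.$$

Then there are $N$ distinct labeled points in $R^n$, whose coordinates are ratios of integers of absolute value at most $N^2$, with the following property. There are subsamples $c^X\in\{0,1\}^N$, numbers $m_X\le\mu(c^X)$ and regular vectors $z^a$ such that, for all $X$ and $a$,

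$$c^X\rho(z^a)=m_X+G\,(\sigma(X,a)-1)^2.\tag{7}$$

**Proof** *Residues.* Take distinct primes $q_1,\dots,q_K\in[q,2q]$. Split the indices into $n$ groups of size $L$, and let $i(\alpha)$ be the group of $\alpha$. For an integer vector $t\in R^n$, put

$$a_\alpha(t):=t_{i(\alpha)}\bmod q_\alpha.$$

Let $Q:=(2q)^L$. By the Chinese remainder theorem, every $a\in Z_q^K$ equals $a(t^a)$ for some $t^a\in\{0,\dots,Q-1\}^n$. Define the linear forms

$$\ell^{\alpha\alpha}:=e^{i(\alpha)},\qquad\ell^{\alpha\beta}:=q_\beta e^{i(\alpha)}+q_\alpha e^{i(\beta)}\quad(\alpha\ne\beta).$$

Each has coordinate sum $|\ell|\le4q$. If $\alpha\ne\beta$ and $v=\ell^{\alpha\beta}t$, then

$$a_\alpha(t)=q_\beta^{-1}v\bmod q_\alpha,\qquad a_\beta(t)=q_\alpha^{-1}v\bmod q_\beta,\tag{8}$$

where the inverses are modular. This also holds when $i(\alpha)=i(\beta)$.

*Planes.* Regard the last coordinate of $R^n$ as height. For $t\in R^n$, let $z(t)=(w,\gamma)$ be given by

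$$wx-\gamma=t_n+\sum_{i<n}(t_i-t_n)x_i-x_n.$$

Every $z$ with $w_n<0$ is a positive multiple of some $z(t)$. Associate with a form $\ell$ the vertical line over $(\ell_1,\dots,\ell_{n-1})/|\ell|$. The plane $z(t)$ meets this line at height $\ell t/|\ell|$.

*Data.* A *comb* with form $\ell$ and width $\epsilon$ consists of $4qQ$ *gates* on that line, numbered $v=0,\dots,4qQ-1$. Gate $v$ is a point of $\mathcal A$ at height $v/|\ell|-\epsilon$ together with a point of $\mathcal B$ at height $v/|\ell|+\epsilon$. We use

- $G$ *test combs* with form $\ell^{\alpha\beta}$ for each of the $K^2$ ordered pairs $(\alpha,\beta)$;
- $GK^2$ *anchor combs* with form $e^i$ for each $i=1,\dots,n$.

This makes $\Gamma:=(n+1)GK^2$ combs and $8\Gamma qQ=N_0$ points. Give the $j$th comb the width $1/(32q^2+j)$, for $j=1,\dots,\Gamma$. Unequal fractions $v/|\ell|$ differ by at least $1/(16q^2)$, and the widths are distinct, so all the points are distinct. Add the points $-je^n$, $j=1,\dots,N-N_0$, to $\mathcal A$. These will belong to no subsample. The bound on the coordinates follows from $4qQ\le N/2$ and $32q^2+\Gamma\le N$.

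Say that $z$ *passes* a gate if it classifies both of its points correctly. If $w_n\ge0$, no gate is passed. The plane $z(t)$ passes gate $v$ exactly when $|\ell t-v|<\epsilon|\ell|$. Thus a plane passes at most one gate in each comb.

Put $z^a:=z(t^a)$. This vector is regular. In each comb it passes gate $\ell t^a$ and makes exactly one error on every other gate.

*Subsamples.* The subsample $c^X$ consists of both points of the following gates:

- every anchor gate;
- in the test combs for $(\alpha,\alpha)$, the gates $v$ with $v\bmod q_\alpha\in X_\alpha$;
- in the test combs for $(\alpha,\beta)$ with $\alpha\ne\beta$, every gate $v$ except those for which the two right-hand sides in (8) lie in $X_\alpha$ and $X_\beta$ respectively.

Let $t$ be any integer vector, and let $\sigma$ be the number of $\alpha$ with $a_\alpha(t)\in X_\alpha$. By (8), the number of pairs $(\alpha,\beta)$ for which $v=\ell^{\alpha\beta}t$ satisfies the selection rule is

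$$\sigma+K(K-1)-\sigma(\sigma-1)=K^2-K+1-(\sigma-1)^2.\tag{9}$$

Put $P:=nGK^2+G(K^2-K+1)$, and let $m_X$ be the number of selected gates minus $P$. By (9), the plane $z^a$ passes $P-G(\sigma(X,a)-1)^2$ selected gates. This proves (7).

It remains to show that $m_X\le\mu(c^X)$. Each selected gate that is not passed costs at least one error. So it suffices to prove that no $z(t')$, with $t'\in R^n$, passes more than $P$ selected gates.

If for some $i$ the plane passes no anchor gate with form $e^i$, it passes at most $\Gamma-GK^2=nGK^2\le P$ gates. Otherwise there is an integer vector $t$ with $\|t-t'\|_\infty<1/(32q^2)$. Whenever $z(t')$ passes gate $v$ of a comb with form $\ell$, we then have $|\ell t-v|<2|\ell|/(32q^2)<1$, so $v=\ell t$. By (9), at most $G(K^2-K+1)$ selected test gates are passed. At most $nGK^2$ anchor gates are passed, and the total is at most $P$. □

**Theorem 3.4** *Lower Bound* For each $n\ge2$ there is a constant $C$ with the following property. Let $\Delta\ge1$ and $U:=N/\Delta\ge C$. Then there are $N$ distinct labeled points in $R^n$, whose coordinates are ratios of integers of absolute value at most $N^2$, for which every $(s,p)$-formulation with tolerance $\Delta$ satisfies

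$$2^ps\ \ge\ U^n\,2^{-C\sqrt{\log U\,\log\log U}}.\tag{10}$$

The case $\Delta=1$ applies in particular to exact formulations.

**Proof** Let $\lambda:=\log U$ and choose

$$h:=\big\lceil\sqrt{\lambda\log\lambda}\,\big\rceil,\qquad q:=2^h,\qquad L:=\Big\lfloor\frac\lambda{h+1}\Big\rfloor-2,\qquad G:=\lceil5\Delta h\rceil.$$

The number $q$ grows faster than any power of $\lambda$. For large $U$, therefore, $L\ge1$ and $24(n+1)K^2h\le2q$, where $K=nL$. By the prime number theorem, $[q,2q]$ then also contains at least $K$ primes. Since $G\le6\Delta h$, we get $N_0\le\Delta(2q)^{L+2}\le N$. Take the data of Lemma 3.3.

Let $F$ be a formulation with tolerance $\Delta$. By (F2), the functions

$$\Phi_X(r,y):=\frac{c^Xr-m_X+\Delta}{G+\Delta}$$

are nonnegative on $F$. By (F1), there are points $v^a=(\rho(z^a),y^a)\in F$. By (7), $\Phi_X(v^a)$ equals 1 when $\sigma=0$, and equals $\Delta/(G+\Delta)\le\eta$ when $\sigma=1$. Lemmas 2.3 and 3.2 now give

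$$\log\big(2^p(s+1)\big)\ge nL\big(h+1-\log(208h)\big)\ge n\Big(\lambda-3(h+1)-\frac\lambda h\log(208h)\Big).$$

The right side is $n\lambda-O(\sqrt{\lambda\log\lambda})$. Since $s\ge1$ by Lemma 2.2, (10) follows. □

Condition (F1) asks that the true error vectors be feasible, and a surrogate need not satisfy it. If fractional weights are admitted, agreement of the optimal values is enough.

**Corollary 3.5** *Arbitrary Surrogates* For the data of Theorem 3.4, let $F$ be any $(s,p)$-system such that

$$\Big|\inf_F\,cr-\mu(c)\Big|\le\Delta/2\quad\text{for all }0\le c\le e.$$

Then $2^p(s+1)+2N+1$ is at least the right side of (10).

**Proof** The set $F$ is a union of at most $2^p$ nonempty polyhedra with $s$ inequalities each. By Balas's theorem [2], its closed convex hull $\bar F$ is a projection of a polyhedron with at most $2^p(s+1)$ inequalities. Linear functions have the same infimum on $F$ and $\bar F$.

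Add variables $r',v$ with $r'\ge r-v$, $v\ge0$ and $ev\le\Delta/2$. Then $r'$ satisfies (F2) with tolerance $\Delta$. For any $z$, linear programming duality gives

$$\min_{\bar F}\ e(r-\rho(z))_+=\max_{0\le c\le e}\ \min_{\bar F}\ c(r-\rho(z))\le\Delta/2.$$

Hence $r'=\rho(z)$ is feasible, which is (F1). Apply Theorem 3.4 to this linear formulation. □

## 4 Formulations That Attain the Bound

We cover the error vectors by $O(N^{n-1})$ one-parameter families of planes. The complementarity conditions will choose a batch of these families, and linear constraints will optimize over the batch.

Assume that the coordinates are ratios of integers with at most $b$ bits, where $b\ge\log N$. Multiplying the rows of $D$ by positive integers does not change $\rho$, so we may take $D$ to be integral with $O(b)$-bit entries. Boolean circuits below have AND, OR and NOT gates with at most two inputs, and may depend on $D$.

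**Lemma 4.1** *Covering by Chains* There is an integer $d=(n-1)\log N+O(1)$ such that every string in $\{0,1\}^d$ can be assigned two vectors $r^-,r^+\in\{0,1\}^N$ and an ordering of $\{1,\dots,N\}$ with the properties below. The *chain* of the string consists of the vectors $\rho^0,\dots,\rho^N$, where $\rho^j$ agrees with $r^+$ on the first $j$ indices of the ordering and with $r^-$ on the others.

(i) The error vector of every regular $z$ belongs to some chain.

(ii) Every member of a chain is componentwise at least some error vector.

(iii) A circuit with $O(Nb^4)$ gates computes from the string the vectors $r^\pm$ and the settings of a fixed network of $O(N\log^2N)$ exchange switches that puts $N$ items into the assigned order.

**Proof** By Cramer's rule there is a positive integer $\Lambda$ with $O(b)$ bits such that every solvable system $SDz\ge e$, with $S$ a diagonal matrix of signs, has a solution with $\|z\|_\infty\le\Lambda$. List the $2N+2n+2$ equations

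$$D_iz=\pm1,\qquad z_j=\pm\Lambda.\tag{11}$$

A string names $n$ of these equations, the first being of the form $z_j=\pm\Lambda$. This takes $d=(n-1)\log N+O(1)$ bits. If the named equations are linearly independent, they define a line in $R^{n+1}$. Cramer's rule then gives integer vectors $z^0,z^1$ with $O(b)$-bit entries such that $\{z^0+tz^1\mid t\in R\}$ is a positive multiple of that line. For all other strings put $z^0=z^1=0$.

Let $r^\pm$ be the limits of $\rho(z^0+tz^1)$ as $t\to\pm\infty$. Define $t_i:=-D_iz^0/D_iz^1$ if $D_iz^1\ne0$. Otherwise put $t_i:=0$ and note that $r_i^-=r_i^+$. Order the indices by increasing $t_i$. Among equal values put those with $D_iz^1<0$ first, and break the remaining ties by index.

(i) Let $z$ be regular, and let $S$ carry the signs of $Dz$. The system $SDz'\ge e$ has a nonzero solution of norm at most $\Lambda$, which can be scaled up to norm exactly $\Lambda$. Hence, for some $j$ and some choice of sign, the polytope

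$$\{z'\mid SDz'\ge e,\ \|z'\|_\infty\le\Lambda,\ z'_j=\pm\Lambda\}$$

is nonempty. A vertex of it satisfies $n+1$ independent equations from (11), which may be chosen to include $z'_j=\pm\Lambda$. Dropping one of the others gives a string for which some $D(z^0+tz^1)$ has the same strict signs as $Dz$. Then $\rho(z)=\rho^k$, where $k$ is the number of indices with $t_i<t$.

(ii) The vector $\rho^0=r^-$ is an error vector. For $j\ge1$, let $i$ be the $j$th index in the ordering.

Suppose that $D_iz^1<0$. Then every index among the first $j$ that is tied with $i$ changes from 0 in $r^-$ to 1 in $r^+$. So $\rho^j\ge\rho(z^0+tz^1)$ for $t$ slightly below $t_i$.

Suppose that $D_iz^1\ge0$. Then every later index $i'$ tied with $i$ has $r^-_{i'}\ge r^+_{i'}$. So the same inequality holds for $t$ slightly above $t_i$.

(iii) Looking up the named equations takes $O(Nb)$ gates. Computing $z^0,z^1$, all products $D_iz^0,D_iz^1$, and $r^\pm$ takes $O(Nb^2)$ gates. Batcher's network [4] sorts $N$ keys with $O(N\log^2N)$ comparators. Each comparison and exchange takes $O(b^2)$ gates by cross multiplication. The outcomes of the comparisons are the switch settings. □

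**Theorem 4.2** *Exact Formulations with Few Complementarity Conditions* Let the coordinates of the $N$ points be ratios of integers with at most $b$ bits, where $b\ge\log N$. For every integer $p\ge0$ there is an exact formulation with at most $p$ complementarity conditions and

$$O\big((N+N^n/2^p)\,b^4\big)$$

variables, equations, inequalities and nonzero coefficients. Its minimum of $cr$ equals $\mu(c)$ for every $c\ge0$.

**Proof** We may assume $p\le d$, since $p=d$ will already give size $O(Nb^4)$. Write $y=[\beta;x,x']$ for the four inequalities

$$-\beta\le y-x\le\beta,\qquad-(1-\beta)\le y-x'\le1-\beta.\tag{12}$$

If $\beta\in\{0,1\}$ and $x,x'\in[0,1]$, they have exactly one solution: $y=x$ when $\beta=0$, and $y=x'$ when $\beta=1$. With the constants 0 and 1 available, one copy of (12) simulates a Boolean gate. Two copies simulate an exchange switch acting on real numbers in $[0,1]$.

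Introduce $\xi\in R^p$ with $0\le\xi\perp e-\xi\ge0$. These are the only complementarity conditions. For each $\tau\in\{0,1\}^{d-p}$, simulate by (12) a copy of the circuit of Lemma 4.1 on the input $(\xi,\tau)$. By induction along the circuit, every gate variable is forced to its correct binary value. Denote the output vectors by $r^{\tau-}$ and $r^{\tau+}$.

Next introduce variables $\theta_\tau$ and $\lambda^\tau\in R^N$ with

$$\theta_\tau\ge0,\qquad\sum_\tau\theta_\tau=1,\qquad0\le\lambda^\tau\le\theta_\tau e.$$

Send $\lambda^\tau$ through the switch network, using the settings computed by copy $\tau$, and require the output to be nonincreasing. Finally impose

$$r_i=\sum_\tau\Big([r_i^{\tau-};\,0,\ \theta_\tau-\lambda^\tau_i]+[r_i^{\tau+};\,0,\ \lambda^\tau_i]\Big),\qquad i=1,\dots,N,\tag{13}$$

with a new variable for each bracket. The total size is $O(2^{d-p}Nb^4)$, as claimed.

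The vectors in $[0,1]^N$ that are nonincreasing in a given order are exactly the convex combinations of the indicator vectors of its initial segments, including the empty one. So, for fixed $\xi$, the term $\tau$ in (13) ranges over $\theta_\tau$ times the convex hull of the chain of $(\xi,\tau)$. The feasible $r$ for this $\xi$ therefore form the convex hull of these $2^{d-p}$ chains. Lemma 4.1(i) gives (F1), and Lemma 4.1(ii) gives $cr\ge\mu(c)$ for all $c\ge0$. □

An optimal plane can be recovered from an optimal solution. Take any $\tau$ with $\theta_\tau>0$. The chain of $(\xi,\tau)$ contains a vector of cost $\mu(c)$. By the proof of Lemma 4.1(ii), a scan of the family $z^0+tz^1$ then finds a plane of that cost.

For linear programs with a tolerance we use Haussler's packing lemma [16], in the form given in [20, Lemma 5.14]. Suppose a family of subsets of an $N$-element set has $O(m^n)$ distinct traces on every $m$-element subset, and let $1\le\Delta\le N$. Then every subfamily with pairwise Hamming distances greater than $\Delta$ has $O((N/\Delta)^n)$ members.

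**Proposition 4.3** *Linear Programs with a Tolerance* For arbitrary real data and $1\le\Delta\le N$, there is a formulation with tolerance $\Delta$, no complementarity conditions and $O(N+(N/\Delta)^n)$ inequalities.

**Proof** Halfspaces have $O(m^n)$ traces on $m$ points [12]. The error vector of a regular $z$ is the indicator of such a trace with the coordinates of $\mathcal A$ complemented, and this operation preserves Hamming distances. So a maximal set $\rho^1,\dots,\rho^k$ of these error vectors at pairwise distances greater than $\Delta$ has $k=O((N/\Delta)^n)$. Use the constraints

$$r\ge\sum_j\theta_j\rho^j-v,\qquad\theta\ge0,\quad e\theta=1,\qquad v\ge0,\quad ev\le\Delta.$$

Condition (F2) is immediate. For (F1), maximality gives a $\rho^j$ within distance $\Delta$ of $\rho(z)$. Take $\theta_j=1$ and $v=(\rho^j-\rho(z))_+$. □

**Corollary 4.4** *Worst-Case Size* Fix $n\ge2$. Consider all sets of $N$ labeled points in $R^n$ whose coordinates are ratios of integers of absolute value at most $N^2$. Let $s(N,p,\Delta)$ be the least $s$ such that each of them has a formulation with tolerance $\Delta$, at most $s$ inequalities and at most $p$ complementarity conditions. As $N\to\infty$,

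$$s(N,p,0)=\max\{N,\ N^n/2^p\}\cdot N^{o(1)},\qquad s(N,0,\Delta)=\max\{N,\ (N/\Delta)^n\}\cdot N^{o(1)},$$

uniformly in $p\ge0$ and in $1\le\Delta\le N$.

**Proof** The upper bounds are Theorem 4.2 with $b=O(\log N)$ and Proposition 4.3. The lower bounds are Lemma 2.2 and Theorem 3.4. When $N/\Delta<C$, Lemma 2.2 alone suffices. □

## 5 Conclusion

For fixed $n\ge2$ and data with $O(\log N)$-bit coordinates, the $2N$ complementarity conditions of (2) can be replaced by $\lceil(n-1)\log N\rceil$ at a polylogarithmic cost in the number of inequalities. Among formulations valid for all subsamples this is essentially the limit. For fixed $0<\epsilon\le n-1$, using at most $(n-1-\epsilon)\log N$ conditions requires $N^{1+\epsilon-o(1)}$ inequalities on some data. Without complementarity conditions, the best worst-case tolerance achievable with $O(N)$ inequalities is $N^{1-1/n+o(1)}$.

These are bounds on the size of formulations, not on running time, and we do not claim that the construction of Theorem 4.2 is competitive with practical methods such as those of [8, 17]. Two questions remain open. We do not know whether (10) is attained when $p$ and $\Delta$ are both large, or whether Theorem 4.2 has an analogue for real data of unbounded precision.

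## References

[1] E. Amaldi, M.E. Pfetsch, and L.E. Trotter. On the maximum feasible subsystem problem, IISs and IIS-hypergraphs. *Mathematical Programming*, 95:533–554, 2003.

[2] E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.

[3] Z. Bar-Yossef, T.S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68:702–732, 2004.

[4] K.E. Batcher. Sorting networks and their applications. In *AFIPS Spring Joint Computer Conference*, pages 307–314, 1968.

[5] K.P. Bennett and O.L. Mangasarian. Robust linear programming discrimination of two linearly inseparable sets. *Optimization Methods and Software*, 1:23–34, 1992.

[6] G. Braun and S. Pokutta. Common information and unique disjointness. In *IEEE Symposium on Foundations of Computer Science*, 2013.

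[7] M. Braverman and A. Moitra. An information complexity approach to extended formulations. In *ACM Symposium on Theory of Computing*, 2013.

[8] J.P. Brooks. Support vector machines with the ramp loss and the hard margin loss. *Operations Research*, 59:467–479, 2011.

[9] A. Cevallos, S. Weltge, and R. Zenklusen. Lifting linear extension complexity bounds to the mixed-integer setting. In *ACM-SIAM Symposium on Discrete Algorithms*, 2018. arXiv:1712.02176.

[10] S.O. Chan, J.R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 63(4), 2016.

[11] L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. In *Computational Complexity Conference*, 2018.

[12] T.M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14:326–334, 1965.

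[13] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), 2015.

[14] N. Fischer. Beyond 3SUM-hardness for geometric problems. arXiv:2610.32162, 2026.

[15] M.X. Goemans. Smallest compact formulation for the permutahedron. *Mathematical Programming*, 153:5–11, 2015.

[16] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69:217–232, 1995.

[17] X. He and M.A. Little. An efficient, provably optimal algorithm for the 0-1 loss linear classification problem. arXiv:2306.12344, 2023.

[18] D.S. Johnson and F.P. Preparata. The densest hemisphere problem. *Theoretical Computer Science*, 6:93–107, 1978.

[19] O.L. Mangasarian. Misclassification minimization. Computer Sciences Technical Report 1186, University of Wisconsin, Madison, 1993. Also *Journal of Global Optimization*, 5:309–323, 1994.

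[20] J. Matoušek. *Geometric Discrepancy: An Illustrated Guide*. Springer, Berlin, 1999.

[21] A. Munteanu, S. Omlor, and J.M. Phillips. Hardness of high-dimensional linear classification. arXiv:2603.19061, 2026.

[22] J.P. Vielma and G.L. Nemhauser. Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. *Mathematical Programming*, 128:49–72, 2011.

[23] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.
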